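\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,dsfont}
\usepackage[margin=2cm]{geometry}
\usepackage{hyperref}

\def\EE{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\RR{\mathbb{R}}
\def\NN{\mathbb{N}}
\def\LL{\mathbb{L}}
\def\Fcal{\mathcal{F}}
\def\Gcal{\mathcal{G}}
\def\Hcal{\mathcal{H}}
\def\Rcal{\mathcal{R}}
\def\Xcal{\mathcal{X}}
\def\bH{\mathbf{H}}
\def\eps{\varepsilon}
\def\ind#1{\mathds{1}_{\{#1\}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{Non linear marked Hawkes processes that are not\\ functions of their Poisson measure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
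We ask whether a stationary non linear marked Hawkes process is determined by the Poisson measure in which it is imbedded. We take a Lipschitz rate function bounded above and away from zero, symmetric marks of index $\beta\in(1,2]$ (where $\beta=2$ means finite variance), and a kernel that is $O(t^{-\gamma})$ with $\gamma>1/2+1/\beta$. No contraction is assumed. The stationary law is then unique and the functional central limit theorem holds. If $\gamma>1+1/\beta$, the answer is yes. If $\gamma\le 1+1/\beta$, it is no for the Pareto kernel, sigmoid rate functions such as $2+\tanh$, and sufficiently frequent small events: the imbedding equation has no strong solution, and the effect of one additional event never dies out. The proof is a renormalization argument, and it covers the critical exponent.
\end{abstract}

\section{Introduction}

A Hawkes process \cite{Hawkes} is a point process whose intensity is computed from its own past. We study the non linear compound marked version considered by Massat \cite{Massat}. Each event carries a mark $x$ of law $\vartheta$. It adds $g(x)\ge0$ to the compound process $L$, and it acts on the future with a weight $b(x)$ of either sign. The process is usually built by Poisson imbedding: given a Poisson measure $N$ of intensity $dt\,d\theta\,\vartheta(dx)$, one solves
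\begin{equation}\label{eq:E}
\lambda_t=h\left(\int_{(-\infty,t)\times\RR_+\times\RR}\phi(t-u)\,b(x)\ind{\theta\le\lambda_u}N(du,d\theta,dx)\right),\qquad t\in\RR,
\end{equation}
and keeps the atoms lying under the graph of $\lambda$. The baseline $\mu$ of \cite{Massat} is absorbed in $h$.

When $h$ is $\alpha$-Lipschitz, the standing hypothesis of \cite{Massat} is the contraction condition
\begin{equation}\label{eq:contraction}
\alpha\,\|\phi\|_{\LL^1}\int_\RR|b(x)|\,\vartheta(dx)<1.
\end{equation}
It gives a unique stationary law. It also makes the stationary process a function of $N$, to which Malliavin calculus applies. But \eqref{eq:contraction} ignores cancellations between positive and negative weights, and for symmetric weights one expects the first conclusion to hold far beyond it. This paper is about the second conclusion. \emph{When the stationary process is unique in law, is it a function of the Poisson measure?}

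\subsection{Poisson imbedding and limit theorems for Hawkes processes}

Br\'emaud and Massouli\'e \cite{BM} solve the unmarked equation as a function of $N$ under contraction, and also for bounded Lipschitz $h$ when $\int t|\phi(t)|dt<\infty$. For a kernel of order $t^{-\gamma}$, the latter condition reads $\gamma>2$. When $h$ is non-decreasing and all interactions are excitatory, monotone limits are available, as in Karabash \cite{Karabash}.

The normal approximations of Torrisi \cite{Torrisi} and of Hillairet, Huang, Khabou and R\'eveillac \cite{HHKR} rest on this representation. So does the quantitative functional central limit theorem (fCLT) of \cite{Massat}, whose basic estimate bounds the mean effect on $\lambda_t$ of an atom added at time $u$ by an integrable function of $t-u$. Recent work of Wang and Zhu \cite{WZ} on moderate deviations, and of Cheng and Wang \cite{CW} on the multivariate fCLT, uses coupling estimates of the same kind. In all these results, two copies driven by the same Poisson measure come together.

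For other equations, a solution may be unique in law without being a function of the driving noise. The classical example is due to Tsirelson \cite{Tsirelson}, and Aldous and Bandyopadhyay \cite{AB} study the question on trees under the name of endogeny. For stationary processes in discrete time, Ceillier and Leuridan \cite{CL} prove, under a positivity condition, that a Poisson parametrization does generate the process when the mean influence of the remote past is summable. We know of no earlier Hawkes process with a unique stationary law whose imbedding equation has no strong solution.

\subsection{Our contribution}

We take $h$ Lipschitz and bounded above and away from zero, and $b$ symmetric of index $\beta\in(1,2]$ (Assumption \ref{ass}). For kernels that are $O(t^{-\gamma})$ with $\gamma>1/2+1/\beta$, the stationary law is unique, the process with empty history converges to it in total variation, and the fCLT holds. Within this range, Theorem \ref{thm:main} shows that the answer to our question changes at
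\[
\gamma=1+1/\beta .
\]
Above this value the stationary process is always a function of $N$. Our main result concerns $\gamma\le1+1/\beta$. For the Pareto kernel, a sigmoid rate function, and sufficiently frequent small events, no function of the past of $N$ solves \eqref{eq:E}. An example is
\[
h=K(2+\tanh),\qquad b=\pm K^{-1/2}\text{ with equal probabilities},\qquad \phi(t)=t^{-3/2}\ind{t\ge1},
\]
with $K$ large. In these models, one additional event changes the normalized martingale of the fCLT by an amount of order one in mean square. Under \eqref{eq:contraction} the change is of order $T^{-1/2}$.

The exponent has a simple interpretation. Run two copies with the same $N$, and call an atom accepted by only one of them a \emph{discrepancy}. If discrepancies have positive density in a window of length $t$, their weights add up to about $t^{1/\beta}$. They therefore cause about $t^{1+1/\beta-\gamma}$ new discrepancies in a window of the same length at distance $t$.

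To prove that discrepancies persist, we use a multiscale scheme modelled on one-dimensional long-range percolation, as in Newman and Schulman \cite{NS} and Duminil-Copin, Garban and Tassion \cite{DGT}. Our system is not monotone, and recent discrepancies can cancel the effect of older ones. The main new step, Lemma \ref{lem:screen}, shows that such cancellation is very unlikely at many scales at once.

The positive statements adapt known ideas. Uniqueness in law follows the square-summability principle of Johansson and \"Oberg \cite{JO}. Strong existence is a continuous-time relative of the criterion in \cite{CL}. We obtain it from the Yamada--Watanabe coupling \cite{YW} and a count of long gaps in the spirit of Aizenman and Newman \cite{AN}.

Section \ref{sec:prelim} fixes the framework. Section \ref{sec:main} states and proves the theorems, using lemmata established in Section \ref{sec:tech}.

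\section{Notation and preliminaries}\label{sec:prelim}

\subsection{Elements of stochastic analysis on the Poisson space}

Let $(\Fcal_t)_{t\in\RR}$ be a filtration satisfying the usual conditions. We write $\PP_s$ and $\EE_s$ for conditioning on $\Fcal_s$. The Poisson measure $N$ lives on $\RR\times\RR_+\times\RR$ and has intensity $dz=dt\,d\theta\,\vartheta(dx)$. It is adapted, and its restriction to times after $s$ is independent of $\Fcal_s$. The filtration may be larger than that of $N$.

Let $\eps_z^+$ add an atom at $z$ to a configuration. The Malliavin derivative of a function $F$ of $N$ is $D_zF=F\circ\eps_z^+-F$. We use three standard facts.
\begin{itemize}
\item Mecke's formula \cite{LP}: $\int_Z\EE[F\circ\eps_z^+]\,dz=\EE[F\,N(Z)]$ for $F\ge0$.
\item The exponential formula \cite{JS}: if $G$ is complex, bounded, predictable and supported in a fixed set of finite measure, then $\exp\big(\int_{u\le t}G\,dN-\int_{u\le t}(e^G-1)\,dz\big)$ is a martingale.
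\item Esseen's inequality \cite{Esseen}: for a real random variable $Y$, $a\in\RR$ and $r>0$, we have $\PP(|Y-a|\le r)\le Cr\int_{-1/r}^{1/r}|\EE e^{iyY}|\,dy$, with $C$ universal.
\end{itemize}

\subsection{Non linear compound marked Hawkes processes}

Let $X$ have law $\vartheta$, and put $m_{g,i}=\EE[g(X)^i]$.

\begin{assumption}\label{ass}
\begin{enumerate}
\item $h$ is $\alpha$-Lipschitz and $0<h_-\le h\le h_+<\infty$.
\item $b(X)$ is symmetric. For some $\beta\in(1,2]$, the ratio $\big(1-\EE\cos(yb(X))\big)/|y|^\beta$ is bounded above and away from zero as $y\to0$.
\item $\phi$ is measurable and $|\phi(t)|\le C(1+t)^{-\gamma}$ for some $\gamma>1/2+1/\beta$.
\item $0<m_{g,2}<\infty$.
\end{enumerate}
\end{assumption}

For symmetric $b(X)$, the second item holds with $\beta=2$ if the variance is finite and non-zero. It holds with $\beta<2$ if $\PP(|b(X)|>r)\asymp r^{-\beta}$ as $r\to\infty$. Let $c_b$ be the supremum of the ratio over all $y\neq0$. Averaging over $[0,y]$ bounds $\EE[1-\sin(yb(X))/(yb(X))]$ by $c_b|y|^\beta$. This gives the first bound below, and the second follows by integrating the tail:
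\begin{equation}\label{eq:tails}
\EE\big[1\wedge|yb(X)|^2\big]\le C_\beta c_b|y|^\beta,\qquad \EE\big[|yb(X)|\ind{|yb(X)|>1}\big]\le C_\beta c_b|y|^\beta.
\end{equation}
In particular $\EE|b(X)|<\infty$. Since $\gamma>1$ and $h$ is bounded, the integral in \eqref{eq:E} converges absolutely.

\begin{definition}
A \emph{solution} consists of a filtered space, a Poisson measure $N$ as above, and a predictable process $\lambda$ satisfying \eqref{eq:E}. We write $\bH(dt,dx)=\int_{\theta\le\lambda_t}N(dt,d\theta,dx)$ for its marked point process. The solution is \emph{stationary} if the law of $(N,\bH)$ is invariant under time shifts. It is \emph{strong} if $\lambda$ is predictable for the completed filtration of $N$.
\end{definition}

Put $M(du)=\int_\RR b(x)\bH(du,dx)$. The influence at time $t$ of the events up to time $s$ is
\[
\xi_s(t)=\int_{(-\infty,s]}\phi(t-u)\,M(du),\qquad t\ge s,
\]
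which is the impulse function of \cite{Karabash}. We set $\phi(0)=0$ and $\xi_t=\xi_t(t)$, so that $\lambda_t=h(\xi_t)$. Given $\xi_s(\cdot)$, the equation after time $s$ is solved uniquely, one atom at a time.

The process with \emph{empty history} accepts no atom up to time $0$ and follows the equation afterwards. For this process we set
\[
L_t=\int_{(0,t]\times\RR}g(x)\,\bH(du,dx),\qquad F^{(T)}_t=\frac{L_{tT}-m_{g,1}\int_0^{tT}\lambda_s\,ds}{\sqrt T}.
\]

\section{Main result}\label{sec:main}

We call $h_0$ \emph{sigmoid} if it satisfies the first item of Assumption \ref{ass} and, for some $c_0>0$,
\begin{equation}\label{eq:sigmoid}
|h_0(y)-h_0(y')|\ge e^{-c_0(1+|y|)}\big(1\wedge|y-y'|\big),\qquad y,y'\in\RR.
\end{equation}
The functions $2+\tanh$ and $2+\arctan$ are examples. Given a sigmoid $h_0$ and a weight $b_0$ satisfying the second item, consider for $K>0$ the model
\begin{equation}\label{eq:model}
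h=Kh_0,\qquad b=K^{-1/\beta}b_0,\qquad\phi(t)=t^{-\gamma}\ind{t\ge1},\qquad \frac12+\frac1\beta<\gamma\le1+\frac1\beta.
\end{equation}
It satisfies the first three items of Assumption \ref{ass} for every $K$. The scaling keeps $\xi_t$ of order one as $K\to\infty$.

\begin{theorem}\label{thm:main}
Suppose that Assumption \ref{ass} holds.
\begin{enumerate}
\item[(i)] There is a stationary solution, and all stationary solutions give $\bH$ the same law. On the time interval $(t,\infty)$, the total variation distance between this law and that of the process with empty history tends to $0$ as $t\to\infty$. If $\sigma^2$ is the stationary mean intensity, then $(F^{(T)}_t)_{t\in[0,1]}$ converges in law, in the Skorokhod topology, to a Brownian motion of variance $\sigma^2m_{g,2}$.
\item[(ii)] If $\phi(t)=o(t^{-1-1/\beta})$, then every stationary solution is strong, and two stationary solutions with the same Poisson measure coincide.
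\item[(iii)] In the model \eqref{eq:model} with $K$ large enough, there is no strong solution, stationary or not. Moreover, for every $u>0$,
\begin{equation}\label{eq:DF}
\liminf_{T\to\infty}\int_\RR\EE\Big[\big|D_{(u,0,x)}F^{(T)}_1\big|^2\Big]\vartheta(dx)>0.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{remark}
\begin{enumerate}
\item In \eqref{eq:model}, the left side of \eqref{eq:contraction} is proportional to $K^{1-1/\beta}$. Strong solutions therefore exist for small $K$ and disappear for large $K$, while (i) holds throughout. We do not prove that there is a single critical value of $K$.
\item Since (iii) includes $\gamma=1+1/\beta$, the $o$ in (ii) cannot be replaced by $O$. As $\beta\downarrow1$, the threshold tends to the exponent $2$ of the first moment condition in \cite{BM}.
\item The proof of (iii) uses the symmetry of the weights and the fact that $\phi$ vanishes on $[0,1)$. It does not cover unmarked processes. It concerns the imbedding \eqref{eq:E}, and does not exclude other representations by independent variables.
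\end{enumerate}
\end{remark}

Part (iii) comes from the following result. Fix $b_*>0$ such that $\Xcal=\{x:b_*\le|b_0(x)|\le2b_*\}$ has positive $\vartheta$-measure.

\begin{theorem}\label{thm:persist}
In the model \eqref{eq:model} with $K$ large enough, there are $c_K,\ell>0$ with the following property. Let $\lambda$ be a solution and $u\in\RR$, or let $\lambda$ have empty history and $u>0$. Obtain $\lambda'$ by adding an event at time $u$ with a mark $x\in\Xcal$, and solving the equation after time $u$ with the same $N$. Then
\[
\int_t^{t+\ell}\EE|\lambda_s-\lambda'_s|\,ds\ge c_K\qquad\text{for all }t\ge u.
\]
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:persist}]
\textbf{Step 1: the coupled system.}
Move the origin of time to $u$. After multiplying $K$, $h_0$ and $b_0$ by constants, we may assume $h_0\le1$. Constants $c,C$ depend only on the data $h_0,b_0,b_*,\vartheta,\gamma$. Put
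\[
\kappa=\tfrac12(1-1/\beta)\in(0,\tfrac14].
\]
Primes refer to the second copy, and we write
\[
S=M-M',\quad \delta_s(t)=\xi_s(t)-\xi'_s(t),\quad\delta_t=\delta_t(t),\quad U_s(t)=|\xi_s(t)|+|\xi'_s(t)|,\quad \eta_t=\frac{|\lambda_t-\lambda_t'|}K\le1.
\]
Let $\nu$ be $K$ times the law of $b(X)$. By symmetry, after time $0$ the times of the discrepancies and their contributions to $S$ form a point process with compensator $\eta_t\,dt\,\nu(dw)$. Set $\Psi(y)=\int(1-\cos yw)\,\nu(dw)$. Assumption \ref{ass} and \eqref{eq:tails} give
\begin{equation}\label{eq:nu}
\Psi(y)+\int\big(1\wedge|yw|^2\big)\nu(dw)\le C|y|^\beta\quad(y\in\RR),\qquad \Psi(y)\ge c|y|^\beta\quad(|y|\le cK^{1/\beta}).
\end{equation}
Since $\phi$ vanishes on $[0,1)$, both intensities on $(s,s+1]$ are $\Fcal_s$-measurable. Given $\Fcal_s$, the discrepancies in this interval thus form a Poisson process. This also holds at stopping times.

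Call the elements of $\frac12\NN$ \emph{grid times}, and put $\Lambda_v=\int_v^{v+1/2}\eta_t\,dt$. The slope of $h_0$ is small far from the origin, so we also have to control $U$. For $s\le v$, let
\[
\Delta(s,v)=\sup_{t\ge v}\,(1+t-v)^\kappa\big(|\xi_v(t)-\xi_s(t)|+|\xi'_v(t)-\xi'_s(t)|\big).
\]
For $s\le v\le v'$ and $t\ge v$, we have
\begin{equation}\label{eq:U}
\Delta(s,v')\le\Delta(s,v)+\Delta(v,v'),\qquad U_v(t)\le U_s(t)+\Delta(s,v)(1+t-v)^{-\kappa}.
\end{equation}
Lemma \ref{lem:env} gives $R\ge1$, depending only on the data, such that $\EE_s\Delta(s,v)\le2^{-8}R$.

\medskip\noindent\textbf{Step 2: blocks.}
For an integer $k_0\ge5$, define
\[
w_k=2^{k+k_0},\qquad n_k=w_k^2,\qquad\ell_0=3\big\lceil\sqrt{\log K}\,\big\rceil,\qquad\ell_{k+1}=n_k\ell_k.
\]
A \emph{$k$-block} is an interval $[v,v+\ell_k]$ with $v\in\ell_k\NN$. Given $\rho>0$, we make the following definitions.
\begin{itemize}
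\item A $0$-block is \emph{good} if the integral of $\eta$ over its second half is at least $2\rho\ell_0$. A $(k+1)$-block is \emph{good} if at most $w_k$ of its $k$-blocks are not good. A block that is not good is \emph{bad}.
\item A $k$-block is a \emph{defect} if it is good and the next $k$-block is bad.
\item The $k$-block starting at $v$ is \emph{calm} if $U_v(t)\le1+2^{-k}$ for all $t\ge v+\ell_k/2$.
\item For $k\in\NN\cup\{\infty\}$, a grid time $v$ is a \emph{$k$-seed} if $\Lambda_v\ge K^{\kappa-1}$ and $U_v(t)\le1+2^{-k}+4R(1+t-v)^{-\kappa}$ for all $t\ge v$.
\end{itemize}
Goodness is known at the end of a block, calmness at its start, and the seed property at time $v$. As $\sum_kw_k/n_k\le1/2$, every good $k$-block $B$ satisfies
\begin{equation}\label{eq:dense}
\int_B\eta_t\,dt\ge\rho\,\ell_k.
\end{equation}

The parameters are chosen in this order. Lemma \ref{lem:trial} gives $p>0$ depending only on the data. We take a power of two $m\ge32$ with $(1-p)^{m/4}\le2^{-23}$, then $k_0$ with $2^{k_0}\ge(8m)^2$, then $\rho$ from Lemma \ref{lem:growth}, and finally $K$ large. No lower bound on $K$ will depend on $k$.

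\medskip\noindent\textbf{Step 3: defects are rare.}
We prove by induction that, for every $k$-block $B=[v,v+\ell_k]$,
\begin{equation}\tag{$P_k$}
\PP_v(B\text{ is a defect})\le n_k^{-3}\quad\text{on the event that $B$ is calm.}
\end{equation}
The second half of a good $0$-block contains a grid time with $\Lambda\ge2\rho\ge K^{\kappa-1}$. So $(P_0)$ follows from Lemma \ref{lem:growth}, applied to the next block with $s=v$ and $s_1=v+\ell_0/2$.

Assume $(P_j)$ for $j\le k$, and write $n=n_k$, $w=w_k$. Let $B=[v,v+\ell_{k+1}]$ be calm, and consider the $3n/2$ blocks of level $k$ in $[v+\ell_{k+1}/2,v+2\ell_{k+1}]$. We exclude three events.
\begin{enumerate}
\item[(a)] One of these blocks is not calm. By Lemma \ref{lem:env}, this has $\PP_v$-probability at most $2n\cdot n^{-5}$.
\item[(b)] Two of them are calm defects. Defects are never adjacent, so the first is known when the second starts. By $(P_k)$, the probability is at most $(2n\cdot n^{-3})^2$.
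\item[(c)] Among them, $w$ consecutive good blocks are immediately followed by $w$ calm bad blocks. By Lemma \ref{lem:run}, the probability is at most $2n\cdot n^{-5}$.
\end{enumerate}
Suppose that $B$ is a defect and that (a) and (b) do not occur. The second half of $B$ contains at least $n/2-w\ge w$ good $k$-blocks, and the next $(k+1)$-block contains more than $w$ bad ones. There is only one passage from good to bad. These good blocks therefore lie in one run, and these bad blocks lie in the following run, so (c) occurs. Hence $B$ is a defect with probability at most $8n^{-4}\le(4n)^{-3}$, which is $(P_{k+1})$.

\medskip\noindent\textbf{Step 4: the added event creates a seed.}
Almost surely there is no discrepancy in $(0,1]$. Thus $|\delta_1(t)|=|b(x)|\phi(t)$ for $t\ge1$, and $\delta_t=\delta_1(t)$ on $[1,3/2]$. By Lemma \ref{lem:env}, with probability at least $1/2$ we have $2|\xi_1(t)|\le Rt^{-\kappa}$ for all $t\ge1$. On that event, and for large $K$, we get $U_1(t)\le2Rt^{-\kappa}$, and \eqref{eq:sigmoid} gives $\Lambda_1\ge cK^{-1/\beta}\ge K^{\kappa-1}$. So $1$ is an $\infty$-seed.

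By Lemma \ref{lem:prop}, every $0$-block after time $1$ is good with probability at least $1/4$. The theorem follows with $\ell=2\ell_0$ and $c_K=K\rho\ell_0/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\textbf{Part (i).}
Lemmata \ref{lem:exist} and \ref{lem:law} give everything except the fCLT. They also show that the stationary law is ergodic and is equivalent, on positive times, to the law with empty history. Hence $\bH((0,T]\times\RR)/T\to\sigma^2$ almost surely for the latter. The compensated count has variance at most $h_+T$, so $T^{-1}\int_0^T\lambda_s\,ds\to\sigma^2$ in probability.

It follows that the martingale $F^{(T)}$ satisfies $\langle F^{(T)}\rangle_t\to\sigma^2m_{g,2}t$ in probability. The expected sum of the squares of its jumps larger than $\eps$ is at most $h_+\EE[g(X)^2\ind{g(X)>\eps\sqrt T}]$, which tends to $0$. These are the two hypotheses of the martingale fCLT \cite[Section VIII.3]{JS}.

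\medskip\noindent\textbf{Part (ii).}
Take two stationary solutions, possibly with the same law. Realize them with a common $N$, so that $\bH$ and $\bH'$ are independent given $N$. The triple is stationary. For each solution, the conditional law of its past at time $s$ given $N$ depends only on the past of $N$. So $N$ is still a Poisson measure for the joint filtration.

Let $\varrho$ be the mean number of discrepancies per unit time, and suppose that $\varrho>0$. Put $\delta_s=\xi_s-\xi'_s$ and $A_s=\alpha\int_s^{s+T}|\delta_s(t)|\,dt$. From a discrepancy at time $s$ until the next one, the rate of discrepancies is at most $\alpha|\delta_s(t)|$. Given $\Fcal_s$, there is thus none in $(s,s+T]$ with probability at least $e^{-A_s}$. Discrepancies followed by such a gap are more than $T$ apart. Summing over the discrepancies $s\in(0,1]$, stationarity and Jensen's inequality give
\begin{equation}\label{eq:gap}
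\frac1T\ge\EE\sum_se^{-A_s}\ge\varrho\exp\Big(-\frac1\varrho\,\EE\sum_sA_s\Big).
\end{equation}
Separate the contribution of the atom at $s$ and use the compensation formula. This yields
\[
\EE\sum_sA_s\le\alpha h_+\Big(\EE|b(X)|\,\|\phi\|_{\LL^1}+\int_0^T\EE|\delta_0(t)|\,dt\Big).
\]
By Lemma \ref{lem:moment}, $\EE|\delta_0(t)|\le C(\int_t^\infty|\phi|^\beta)^{1/\beta}=o(1/t)$. The right side of \eqref{eq:gap} is therefore $T^{-o(1)}$, a contradiction.

Hence $\bH=\bH'$. Being conditionally independent given $N$, both are equal to one function of $N$. By the observation on conditional laws above, this function is adapted. This proves both claims.

\medskip\noindent\textbf{Part (iii).}
Suppose that $\lambda$ is a strong solution, and let $Z_T=[-T-1,-T]\times[0,h_-]\times\Xcal$. By Mecke's formula, for almost every $z\in Z_T$, the process $\lambda\circ\eps_z^+$ almost surely solves the equation with the atom $z$ added. By predictability, it agrees with $\lambda$ up to the time of $z$. It is thus the process $\lambda'$ of Theorem \ref{thm:persist}, and
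\begin{equation}\label{eq:lower}
\int_0^\ell\int_{Z_T}\EE|D_z\lambda_t|\,dz\,dt\ge c_Kh_-\vartheta(\Xcal)\qquad\text{for all }T>0.
\end{equation}
Let $G_{t,T}$ be $\lambda_t$ minus its conditional expectation given the atoms after time $-T$. Then $D_z\lambda_t=D_zG_{t,T}$ for $z\in Z_T$, and Mecke's formula gives
\[
\int_{Z_T}\EE|D_z\lambda_t|\,dz\le\EE\big[|G_{t,T}|\,(N(Z_T)+h_-)\big]\le C_K\,\EE[G_{t,T}^2]^{1/2}.
\]
As $\lambda_t$ is a bounded function of $N$, the right side is bounded and tends to $0$ by martingale convergence. This contradicts \eqref{eq:lower}.

Finally, for the process with empty history and $T>u$, the isometry for compensated Poisson integrals gives
\[
\EE\Big[\big|D_{(u,0,x)}F_1^{(T)}\big|^2\Big]=\frac{g(x)^2}T+\frac{m_{g,2}}T\int_u^T\EE|D_{(u,0,x)}\lambda_s|\,ds.
\]
So \eqref{eq:DF} follows from Theorem \ref{thm:persist}.
\end{proof}

\section{Technical lemmata}\label{sec:tech}

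\subsection{Results on the stationary process}

In this subsection we only use Assumption \ref{ass}.

\begin{lemma}\label{lem:moment}
Let $f$ be a deterministic function on a bounded interval $(s,s']$, with values in a separable Hilbert space. Then
\[
\EE_s\sup_{t\le s'}\Big\|\int_{(s,t]}f\,dM\Big\|\le C_\beta\Big(h_+c_b\int_s^{s'}\|f(u)\|^\beta du\Big)^{1/\beta}.
\]
\end{lemma}
\begin{proof}
By homogeneity, assume that the bracket equals $1$. By symmetry, the atoms with $\|f(u)\|\,|b(x)|\le1$ contribute a martingale. Its second moment is bounded by \eqref{eq:tails}, and Doob's inequality applies. The expected sum of the norms of the other contributions is also bounded by \eqref{eq:tails}.
\end{proof}

\begin{lemma}\label{lem:exist}
There is a stationary solution.
\end{lemma}
\begin{proof}
Start the process with empty history at an independent uniform time in $[-T,0]$, and let $A^T\le N$ be the measure of accepted atoms. The pairs $(N,A^T)$ are tight for the vague topology, and a fixed shift changes their law by $O(1/T)$ in total variation. Any limit point $(N,A)$ is therefore stationary. It satisfies $A\le N$, the measure $A$ is carried by $\{\theta\le h_+\}$, and the future of $N$ is independent of the past of the pair.

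Write $\lambda_t(A)=h\big(\int_{u<t}\phi(t-u)b(x)\,dA\big)$. Let $Y$ be a bounded continuous function of the pair before time $s$. Let $f$ be continuous, with compact support in $\{t>s\}$. For the pair $(N,A^T)$,
\[
\EE\Big[Y\Big(\int f\,dA^T-\int f\,\ind{\theta\le\lambda_t(A^T)}\,dz\Big)\Big]=O(1/T).
\]
Approximate $\phi$ and $b$, in $\LL^1(0,\infty)$ and $\LL^1(\vartheta)$, by continuous functions with compact support. All our mean measures are at most $\ind{\theta\le h_+}dz$, so the error is small uniformly in $T$, and also for $A$. After this approximation, the expression under the expectation is a continuous function of the pair and is bounded in $\LL^2$. We may therefore pass to the limit.

Thus $A$ has compensator $\ind{\theta\le\lambda_t(A)}dz$ in the filtration of the pair, and $N-A$ has compensator $\ind{\theta>\lambda_t(A)}dz$. This forces $A=\ind{\theta\le\lambda_t(A)}N$, which is \eqref{eq:E}.
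\end{proof}

\begin{lemma}\label{lem:law}
All stationary solutions give $\bH$ the same law $P$, and $P$ is ergodic. On positive times, $P$ is equivalent to the law $Q_0$ with empty history. Their total variation distance on $(t,\infty)$ tends to $0$.
\end{lemma}
\begin{proof}
Let $Q_f$ be the law of $\bH$ on positive times when $\xi_0(\cdot)=f$. Along a given path, the intensities $\lambda^f$ and $\lambda^0$ differ by at most $\alpha|f(t)|$. The likelihood ratio on $(0,T]$ is $\prod(\lambda^f/\lambda^0)\exp(-\int_0^T(\lambda^f-\lambda^0)dt)$, where the product runs over the events. Its square is an exponential martingale multiplied by
\[
\exp\int_0^T\frac{(\lambda_t^f-\lambda_t^0)^2}{\lambda_t^0}\,dt\le\exp\big(\alpha^2\|f\|_{\LL^2}^2/h_-\big).
\]
So $Q_f\ll Q_0$ when $f\in\LL^2(\RR_+)$, and the reverse holds in the same way.

Let $P$ come from a stationary solution. We have $\|\phi(\cdot+u)\|_{\LL^2}\le C(1+u)^{1/2-\gamma}$ and $\beta(\gamma-1/2)>1$. Lemma \ref{lem:moment} and Fatou's lemma give $\EE\|\xi_0(\cdot)\|_{\LL^2}<\infty$. Consequently $P$ is equivalent to $Q_0$ on positive times, and the joint law of the past and the future is equivalent to the product of its marginals.

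We deduce that the future tail is trivial, by an argument familiar from the theory of absolutely regular sequences. Let $\Gcal_s$ and $\Gcal^t$ be generated by $\bH$ up to time $s$ and after time $t$. For $s\le t$, let $Z_{s,t}$ be the density of the law of $(\bH,\bH)$ with respect to $P\otimes P$ on $\Gcal_s\otimes\Gcal^t$. As $t\to\infty$, this reverse martingale converges in $\LL^1$ to a limit $Z_s$. For $s\ge0$, conditioning the first coordinate on $\Gcal_0$ maps $Z_s$ to $Z_0$.

Now $\int Z_{s,t}^{1/2}\,d(P\otimes P)$ depends only on $t-s$, so $Z_s^{1/2}$ and $Z_0^{1/2}$ have the same mean. Strict concavity gives $Z_s=Z_0$. For $A\in\bigcap_t\Gcal^t$, it follows that $P(A\mid\Gcal_s)$ is $\Gcal_0$-measurable for all $s$. Thus $A$ agrees almost surely with an event of the past. Equivalence with the product law gives $P(A)P(A^c)=0$.

Tail triviality implies ergodicity. It also gives the convergence in total variation, since the density of $Q_0$ with respect to $P$ on $\Gcal^t$ tends to $1$ in $\LL^1$. Finally, two stationary laws are ergodic and equivalent on positive times, so they are equal by the ergodic theorem.
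\end{proof}

\subsection{Growth and propagation of discrepancies}

From now on we use the setting of Steps 1 and 2 in the proof of Theorem \ref{thm:persist}. In this subsection $k_0\ge5$ is arbitrary, and $K$ is large in terms of $k_0$ and the data.

\begin{lemma}\label{lem:env}
There is $R\ge1$, depending only on the data, with the following properties.
\begin{enumerate}
\item[(a)] If $s\ge0$ is a finite stopping time and $v\ge s$ is $\Fcal_s$-measurable, then $\EE_s\Delta(s,v)\le2^{-8}R$. For fixed $v$, also $\EE\sup_{t\ge v}2(1+t-v)^\kappa|\xi_v(t)|\le2^{-8}R$.
\item[(b)] Let $B$ be a $j$-block starting at $v\ge s$. If $U_s(t)\le1+2^{-j-1}+4R(1+t-s)^{-\kappa}$ for all $t\ge v$, then $\PP_s(B\text{ is not calm})\le n_j^{-5}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $I_i=(v+1-2^{i+1},v+1-2^i]\cap(s,v]$ for $i\ge0$. Let $O_i$ be the supremum of $|M(I)|$ over the subintervals $I$ of $I_i$. The product $h_+c_b$ does not depend on $K$, so Lemma \ref{lem:moment} and the strong Markov property of $N$ give $\EE_sO_i\le C2^{i/\beta}$. For $u\in I_i$ and $t\ge v$,
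\[
\phi(t-u)\le\frac2{1+t-u}\le2\cdot2^{-i(1-\kappa)}(1+t-v)^{-\kappa}.
\]
The superlevel sets of $\phi$ are intervals, so $|\int_{I_i}\phi(t-u)M(du)|$ is at most $O_i$ times this bound. Since $1-\kappa-1/\beta=\kappa>0$, we can sum over $i$. The same argument applies to $M'$, and to $M$ with $s=-\infty$. This proves (a).

By \eqref{eq:U}, the block in (b) is calm unless $(4R+\Delta(s,v))(\ell_j/2)^{-\kappa}>2^{-j-1}$. This has probability at most $C2^j\ell_j^{-\kappa}$. As $\ell_j\ge\ell_02^{j(j-1)}$, the bound is at most $n_j^{-5}$ for all $j$ once $K$ is large.
\end{proof}

\begin{lemma}\label{lem:growth}
One can choose $\rho>0$, depending on $k_0$ but not on $K$, so that the following holds. Let $B$ be a $0$-block starting at $v_0$, and let $0\le s\le s_1$ with $v_0-\ell_0\le s_1\le v_0$. On the event $\{\sup_{t\ge s_1}U_s(t)\le2+4R\}$,
\[
\PP_s\big(\Lambda_v\ge K^{\kappa-1}\text{ for some grid time }v\in[s_1,v_0],\text{ and $B$ is bad}\big)\le n_0^{-3}.
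\]
\end{lemma}
\begin{proof}
Put $a_*=(1-\kappa)\log K$. We first show that, for grid times $v\ge s_1$ and $0<a\le a_*$,
\begin{equation}\label{eq:onestep}
\PP_s\big(\Lambda_v\ge e^{-a},\ \Lambda_{v+3/2}<e^{-(1-\kappa)a}\big)\le C/a.
\end{equation}
We may assume $e^{\kappa a/4}\ge4$. For $t\in[v+3/2,v+2]$, we have $\delta_t=\delta_v(t)+\int_{(v,v+1]}\phi(t-u)S(du)$, and $\phi(t-u)\in[1/4,1]$ when $u\in[v,v+1/2]$. By \eqref{eq:nu},
\[
|\EE_ve^{iy\delta_t}|=\exp\Big(-\int_v^{v+1}\Psi(y\phi(t-u))\,\eta_u\,du\Big)\le\exp(-c\Lambda_v|y|^\beta),\qquad|y|\le cK^{1/\beta}.
\]
Take $r=e^{-(1-3\kappa/2)a}$. Since $(1-\kappa)(1-3\kappa/2)<1-2\kappa=1/\beta$, we have $1/r\le cK^{1/\beta}$ for large $K$. On $\{\Lambda_v\ge e^{-a}\}$, Esseen's inequality gives
\[
\PP_v(|\delta_t|\le r)\le Cr\Lambda_v^{-1/\beta}\le Ce^{-\kappa a/2}.
\]
Also $\EE_s|\xi_t|\le C$ by \eqref{eq:U}, so $\PP_s(c_0(1+|\xi_t|)>\kappa a/4)\le C/a$. With \eqref{eq:sigmoid}, these bounds yield
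\[
\PP_s\big(\Lambda_v\ge e^{-a},\ \eta_t<e^{-(1-5\kappa/4)a}\big)\le C/a.
\]
On the event in \eqref{eq:onestep}, this last event occurs for at least half of the times $t\in[v+3/2,v+2]$. Markov's inequality proves \eqref{eq:onestep}.

Now fix $a_0\ge1$, and put $a_i=\min(a_0(1-\kappa)^{-i},a_*)$ for $i\ge1$. Say that a grid time $v'\in[v_0+\ell_0/2,v_0+\ell_0)$ \emph{fails} if $\Lambda_{v'}<e^{-a_0}$, although $\Lambda_v\ge e^{-a_*}$ for some $v=v'-3i/2$ in $[s_1,v_0]$. Such an integer $i$ lies between $\ell_0/3$ and $2\ell_0$, so $a_i=a_*\ge a_0$ for large $K$. Since $a_{j-1}\ge(1-\kappa)a_j$, the event in \eqref{eq:onestep} must then occur at one of the times $v'-3j/2\ge s_1$, with $a=a_j$ and $1\le j\le2\ell_0$. Hence
\[
\PP_s(v'\text{ fails})\le C\sum_{j\le2\ell_0}\frac1{a_j}\le C\Big(\frac1{a_0}+\frac{\ell_0}{\log K}\Big).
\]
Set $\rho=e^{-a_0}/12$. There are $\ell_0$ times $v'$, with $\ell_0/3$ in each class modulo $3/2$. If $B$ is bad, fewer than $\ell_0/6$ of them have $\Lambda_{v'}\ge e^{-a_0}$. So at least $\ell_0/6$ of them fail on the event of the lemma. Apply Markov's inequality, and choose first $a_0$ and then $K$ large.
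\end{proof}

\begin{lemma}\label{lem:prop}
Let $k\in\NN\cup\{\infty\}$, and assume $(P_j)$ for all $j<k$. Let $v$ be a grid time. If $k<\infty$, let $B$ be the first $k$-block in $[v,\infty)$. If $k=\infty$, let $B$ be any $0$-block in $[v,\infty)$. Then $\PP_v(B\text{ is good})\ge1/2$ on the event that $v$ is a $k$-seed.
\end{lemma}
\begin{proof}
Let $I$ be the interval from $v$ to the end of $B$. When they exist, let $B_j$ and $B_j^*$ be the first and last $j$-blocks in $I$. Consider the event that $B_0$ is good and that, for every $j<k$, none of the first $2n_j$ or last $2n_j$ blocks of level $j$ in $I$ is a defect. By Lemma \ref{lem:growth}, Lemma \ref{lem:env}(b) and $(P_j)$, its complement has probability at most
\[
n_0^{-3}+\sum_j4n_j(n_j^{-3}+n_j^{-5})\le1/2.
\]
On this event, goodness passes from $B_j$ to $B_{j+1}$, which settles the case $k<\infty$.

If $k=\infty$, let $i$ be the highest level of a block in $I$. There are fewer than $2n_i$ blocks of level $i$ in $I$, so goodness passes from $B_i$ to $B_i^*$. A good block $B_{j+1}^*$ contains a good $j$-block, so goodness also passes from $B_{j+1}^*$ to $B_j^*$. We end at $B_0^*=B$.
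\end{proof}

\begin{lemma}\label{lem:trial}
There is $p\in(0,1)$, depending only on the data, with the following property. Let $k\in\NN$, assume $(P_j)$ for $j<k$, and let $0\le s<s'$. On the event
\begin{equation}\label{eq:ready}
U_s(t)\le1+2^{-k}+R(1+t-s)^{-\kappa}\ \text{ for all }t\ge s,\qquad K\int_s^{s'}|\delta_s(t)|\,dt\ge1,
\end{equation}
the interval $[s,s'+3\ell_k]$ contains a good $k$-block with $\PP_s$-probability at least $p$.
\end{lemma}
\begin{proof}
Let $\alpha_0\ge1$ be a Lipschitz constant of $h_0$. Choose an $\Fcal_s$-measurable $t_*\le s'$ with $\alpha_0K\int_s^{t_*}|\delta_s(t)|dt=1/4$. Let $\tau$ be the first discrepancy after $s$. For $t\le\tau$ we have $\delta_t=\delta_s(t)$, so $\PP_s(\tau\le t_*)\le1/4$.

Write $\Delta(s,t-)$ for $\Delta(s,t)$ computed without the atom at time $t$. On $\{t\le\tau,\ \Delta(s,t-)\le R\}$ we have $U_t(t)\le2+2R$, and so $\eta_t\ge c|\delta_s(t)|$ by \eqref{eq:sigmoid}. For $t\le t_*$, this event has probability at least $1/2$. Let $A$ be the event that $\tau\le t_*$, that $\Delta(s,\tau-)\le R$, and that the mark at $\tau$ lies in $\Xcal$. The compensation formula gives
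\[
\PP_s(A)=\vartheta(\Xcal)\,\EE_s\int_s^{t_*}\ind{t\le\tau,\ \Delta(s,t-)\le R}K\eta_t\,dt\ge c.
\]

Condition on $\Fcal_{\tau-}$ and on $A$, and let $v$ be the first grid time in $[\tau+1,\infty)$. For $t\in[v,v+1/2]$,
\[
\delta_t=\delta_s(t)+\phi(t-\tau)S(\{\tau\})+\int_{(\tau,\tau+1]}\phi(t-u)S(du).
\]
The second term is symmetric, with absolute value at least $b_*K^{-1/\beta}/4$. The third is symmetric given $\Fcal_\tau$. With probability at least $1/4$, no two of the three terms have opposite signs, and then $|\delta_t|\ge b_*K^{-1/\beta}/4$. So, with probability at least $1/8$, this bound holds on at least an eighth of $[v,v+1/2]$. By Lemma \ref{lem:env}(a), with probability at least $1/16$ we have in addition $\Delta(\tau,v)\le R$.

For large $K$, the atom at $\tau$ contributes at most $1$ to $\Delta$. On the event just described, \eqref{eq:U} thus gives $\Delta(s,v)\le3R$ and the bound on $U_v$ required of a $k$-seed. Then \eqref{eq:sigmoid} gives $\Lambda_v\ge cK^{-1/\beta}\ge K^{\kappa-1}$. So the stopping time $v\le s'+3/2$ is a $k$-seed. We conclude by applying Lemma \ref{lem:prop} for each value of $v$.
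\end{proof}

\subsection{Cancellations and long runs of bad blocks}

The parameters are now those of Step 2. Fix $k$ and a multiple $t_0\ge w_k\ell_k$ of $\ell_k$. In this subsection \emph{time is measured from $t_0$}. Define $J$ by $2^{J+3}m=w_k$, so that $J\ge\frac12\log_2w_k$. Put
\[
T_j=2^{j+2}m\ell_k,\qquad s_{j,i}=T_j(1+i/m),\qquad 1\le j\le J,\quad 0\le i<m.
\]
Then $2T_J=w_k\ell_k$, and all probabilities below are conditional on $\Fcal_{-2T_J}$. We call the scale $j$ \emph{screened} if
\[
\int_{-2T_j}^{-T_j}\eta_t\,dt\ge\rho T_j\qquad\text{and}\qquad K\int_{s_{j,i}}^{s_{j,i}+T_j/(2m)}|\delta_{s_{j,i}}(t)|\,dt<1\ \text{ for some }i.
\]
At such a scale, many discrepancies have occurred but their influence has been cancelled.

\begin{lemma}\label{lem:screen}
For $K$ large, uniformly in $k$ and $t_0$, the probability that at least $J/2$ scales are screened is at most $3\cdot2^{-23J}$.
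\end{lemma}
\begin{proof}
We use integers $n_*,r$ and a number $\eps>0$. They are chosen in this order in Steps 2--4, independently of $k$ and $K$.

\medskip\noindent\textbf{Step 1: recovering old discrepancies from their influence.}
Cut $[-2,-1]$ into $r$ equal pieces, numbered from left to right. Let $\chi_q$ be a continuous function supported in the $q$-th piece, with $0\le\chi_q\le r^{1/\beta}$, and equal to $r^{1/\beta}$ outside a proportion $\rho/2$ of that piece. Put
\[
I_i=[-2,1+i/m],\qquad W_i=1+i/m+[1/(4m),1/(2m)].
\]
The functions $u\mapsto\int_{W_i}\psi(t)(t-u)^{-\gamma}dt$, with $\psi$ continuous, are dense in $C(I_i)$. Indeed, if a signed measure $\pi$ annihilates them, then $\int(t-u)^{-\gamma}\pi(du)$ vanishes on $W_i$. By analyticity it vanishes for all $t>1+i/m$. Expanding at infinity shows that all moments of $\pi$ are zero, so $\pi=0$. We can therefore choose $\psi_{i,q}$ with
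\[
\int_{W_i}\psi_{i,q}(t)(t-u)^{-\gamma}dt=\chi_q(u)+e_{i,q}(u),\qquad|e_{i,q}|\le\eps\ \text{ on }I_i.
\]
Write $T=T_j$ and $s=s_{j,i}$. The distance from $s$ to $TW_i$ is at least $1$, so
\begin{equation}\label{eq:invert}
T^{\gamma-1-1/\beta}\int_{TW_i}\psi_{i,q}(t/T)\big(\delta_s(t)-\delta_{-2T}(t)\big)dt=T^{-1/\beta}\int_{(-2T,s]}(\chi_q+e_{i,q})(u/T)\,S(du).
\end{equation}
Here we use $\gamma\le1+1/\beta$: the factor on the left is at most $1$. If $j$ is screened through the index $i$, the term containing $\delta_s$ has absolute value at most $\|\psi_{i,q}\|_\infty/K$. This is at most $1/(2\sqrt r)$ for large $K$.

Next we separate the large atoms. Let
\[
\Rcal_j=\{(u,\theta,x):|u|\le2T_j,\ \theta\le K,\ |b(x)|>T_j^{1/\beta}\}.
\]
Let $\Hcal$ be generated by the restriction of $N$ to $\bigcup_j\Rcal_j$, and let $S^j$ be $S$ without the contributions of the atoms in $\Rcal_j$. Set
\[
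Y_{j,q}=T_j^{-1/\beta}\int\chi_q(u/T_j)\,S^j(du),\qquad E_{j,i,q}=T_j^{-1/\beta}\int_{(-2T_j,s_{j,i}]}e_{i,q}(u/T_j)\,S^j(du).
\]
Each atom of $\Rcal_j$ enters $S$ with a coefficient $-1$, $0$ or $1$. By \eqref{eq:invert}, there is thus an $\Fcal_{-2T_j}\vee\Hcal$-measurable list of at most $m3^{N(\Rcal_j)}$ vectors $y\in\RR^r$ with this property: if $j$ is screened, then
\[
\max_q|Y_{j,q}+E_{j,i,q}-y_q|\le\frac1{2\sqrt r}
\]
for some $i$ and some $y$ in the list. A screened scale is therefore of one of three kinds:
\begin{itemize}
\item \emph{crowded}: $N(\Rcal_j)>n_*$;
\item \emph{trapped}: it is not crowded, $\int_{-2T_j}^{-T_j}\eta_t\,dt\ge\rho T_j$, and $\max_q|Y_{j,q}-y_q|\le r^{-1/2}$ for some $y$ in the list;
\item \emph{noisy}: $|E_{j,i,q}|>1/(2\sqrt r)$ for some $i,q$.
\end{itemize}
For each kind, we show that at least $J/6$ scales are of that kind with probability at most $2^{-23J}$.

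\medskip\noindent\textbf{Step 2: crowded scales.}
A point lying in at least $l$ of the sets $\Rcal_j$ lies in $\Rcal_j\cap\Rcal_{j+l-1}$ for some $j$. By \eqref{eq:nu}, this intersection has measure at most $CT_j/T_{j+l-1}\le C2^{-l}$. Hence
\[
\EE\exp\Big(\frac12\sum_jN(\Rcal_j)\Big)\le\exp\Big(CJ\sum_{l\ge1}e^{l/2}2^{-l}\Big)\le e^{CJ}.
\]
The probability of at least $J/6$ crowded scales is at most $e^{(C-n_*/12)J}$. We choose $n_*$ so that this is at most $2^{-23J}$.

\medskip\noindent\textbf{Step 3: trapped scales.}
Outside $\bigcup_j\Rcal_j$, the measure $N$ is Poisson for the filtration $(\Fcal_t\vee\Hcal)$. On the time interval $(-2T_j,-T_j)$, this union coincides with $\Rcal_j$. Put
\[
\Psi_j(y)=\int_{|w|\le T_j^{1/\beta}}(1-\cos yw)\,\nu(dw),\qquad A_q=\int\Psi_j\big(T_j^{-1/\beta}\chi_q(u/T_j)\big)\,\eta_u\,du.
\]
By \eqref{eq:nu}, $\Psi-C/T_j\le\Psi_j\le\Psi$. So $0\le A_q\le C$. Moreover, for large $K$,
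\[
\sum_qA_q\ge c\rho r-C\qquad\text{whenever}\quad\int_{-2T_j}^{-T_j}\eta_t\,dt\ge\rho T_j,
\]
because $\eta\le1$ and the plateaus of the $\chi_q$ miss only a proportion $\rho/2$ of the interval.

By the exponential formula, $\exp(\mathrm iY_{j,q}+A_q)$ has conditional mean $1$ given $\Hcal$ and the past at the start of the $q$-th piece. For a vector $y$ in the list,
\[
V=\operatorname{Re}\sum_{q=1}^r\big(e^{\mathrm iY_{j,q}+A_q}-1\big)e^{-\mathrm iy_q}
\]
is thus a sum of bounded martingale differences. Its second moment given $\Fcal_{-2T_j}\vee\Hcal$ is at most $Cr$. If $y$ traps the scale, then
\[
V\ge\sum_q\Big(e^{A_q}\big(1-\tfrac1{2r}\big)-1\Big)\ge\sum_qA_q-C\ge c\rho r-C.
\]
For large $r$, the conditional probability that $j$ is trapped is therefore at most $\pi_r=Cm3^{n_*}/(\rho^2r)$.

Whether $j$ is trapped is $\Fcal_{-T_j}\vee\Hcal$-measurable, and $-T_j=-2T_{j-1}$. By successive conditioning, the probability of at least $J/6$ trapped scales is at most $2^J\pi_r^{J/6}$. We choose $r$ so that this is at most $2^{-23J}$.

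\medskip\noindent\textbf{Step 4: noisy scales.}
Select a set of scales and, for each of them, a pair $(i,q)$ and a sign. There are at most $(2mr+1)^J$ selections. For a fixed one, $\eps^{-1}\sum_j\pm E_{j,i,q}$ is the sum of a deterministic function $G(u,w)$ over the times $u$ and sizes $w$ of the atoms of $S$. This function is odd in $w$. Summing a geometric series gives
\[
|G(u,w)|\le\sum_j\frac{|w|}{T_j^{1/\beta}}\ind{|u|\le2T_j,\ |w|\le T_j^{1/\beta}}\le C\Big(1\wedge\frac{|w|}{(|u|\vee T_1)^{1/\beta}}\Big)\ind{|u|\le2T_J}.
\]
The exponential formula, the symmetry of $\nu$, the bound $\eta\le1$ and \eqref{eq:nu} now yield
\[
\EE\exp\Big(\frac1\eps\sum_j\pm E_{j,i,q}\Big)\le\exp\iint(\cosh G-1)\,d\nu\,du\le\exp\Big(C\int_{|u|\le2T_J}\frac{du}{|u|\vee T_1}\Big)\le e^{CJ}.
\]
The probability of at least $J/6$ noisy scales is therefore at most
\[
(2mr+1)^J\exp\Big(CJ-\frac J{12\,\eps\sqrt r}\Big),
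\]
and this is at most $2^{-23J}$ for small $\eps$. This choice fixes the functions $\psi_{i,q}$, and $K$ is chosen last.
\end{proof}

\begin{lemma}\label{lem:run}
Assume $(P_j)$ for $j<k$. The probability that all $k$-blocks in $[-w_k\ell_k,0]$ are good, and that all those in $[0,w_k\ell_k]$ are calm and bad, is at most $n_k^{-5}$.
\end{lemma}
\begin{proof}
Regard the $mJ$ times $s=s_{j,i}$ as trials, with $s'=s+T_j/(2m)$. A trial is \emph{eligible} if \eqref{eq:ready} holds. It \emph{succeeds} if $[s,s'+3\ell_k]$ contains a good $k$-block. Since $T_j/m\ge8\ell_k$, the outcome of each trial is known before the next one, and all these intervals lie in $[0,w_k\ell_k]$.

By Lemma \ref{lem:trial}, the probability that at least $mJ/4$ trials are eligible and none succeeds is at most $(1-p)^{mJ/4}\le2^{-23J}$. By Lemma \ref{lem:env}(a) and successive conditioning, the probability that $\Delta(s-\ell_k,s)>R$ for at least $mJ/4$ trials is at most $2^{mJ}2^{-2mJ}\le2^{-23J}$.

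Suppose that the event of the lemma occurs and that fewer than $J/2$ scales are screened. By \eqref{eq:dense}, at least $mJ/2$ trials satisfy the second condition in \eqref{eq:ready}. The blocks $[s-\ell_k,s]$ are calm, so \eqref{eq:U} gives the first condition whenever $\Delta(s-\ell_k,s)\le R$. No trial succeeds, so one of the two events of the previous paragraph occurs. With Lemma \ref{lem:screen}, the total probability is at most
\[
5\cdot2^{-23J}\le2^{-20J}\le w_k^{-10}=n_k^{-5}.\qedhere
\]
\end{proof}

\begin{thebibliography}{99}

\bibitem{AN} M. Aizenman and C. M. Newman, ``Discontinuity of the percolation density in one dimensional $1/|x-y|^2$ percolation models,'' \emph{Comm. Math. Phys.}, vol. 107, 1986.

\bibitem{AB} D. Aldous and A. Bandyopadhyay, ``A survey of max-type recursive distributional equations,'' \emph{Ann. Appl. Probab.}, vol. 15, 2005.

\bibitem{BM} P. Br\'emaud and L. Massouli\'e, ``Stability of nonlinear Hawkes processes,'' \emph{Ann. Probab.}, vol. 24, 1996.

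\bibitem{CL} G. Ceillier and C. Leuridan, ``Sufficient conditions for the filtration of a stationary processes to be standard,'' arXiv:1110.5465.

\bibitem{CW} Z. Cheng and H. Wang, ``Functional central limit theorems for multivariate nonlinear Hawkes processes,'' arXiv:2612.27784, 2026.

\bibitem{DGT} H. Duminil-Copin, C. Garban and V. Tassion, ``Long-range models in 1D revisited,'' \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.}, vol. 60, 2024.

\bibitem{Esseen} C.-G. Esseen, ``On the Kolmogorov--Rogozin inequality for the concentration function,'' \emph{Z. Wahrsch. Verw. Gebiete}, vol. 5, 1966.

\bibitem{Hawkes} A. G. Hawkes, ``Spectra of some self-exciting and mutually exciting point processes,'' \emph{Biometrika}, vol. 58, 1971.

\bibitem{HHKR} C. Hillairet, L. Huang, M. Khabou and A. R\'eveillac, ``The Malliavin--Stein method for Hawkes functionals,'' \emph{ALEA Lat. Am. J. Probab. Math. Stat.}, vol. 19, 2022.

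\bibitem{JS} J. Jacod and A. N. Shiryaev, \emph{Limit Theorems for Stochastic Processes}, 2nd ed. Springer, 2003.

\bibitem{JO} A. Johansson and A. \"Oberg, ``Square summability of variations of $g$-functions and uniqueness of $g$-measures,'' \emph{Math. Res. Lett.}, vol. 10, 2003.

\bibitem{Karabash} D. Karabash, ``On stability of Hawkes process,'' arXiv:1201.1573, 2012.

\bibitem{LP} G. Last and M. Penrose, \emph{Lectures on the Poisson Process}. Cambridge University Press, 2017.

\bibitem{Massat} B. Massat, ``Limit theorems for non linear (compound marked) Hawkes processes,'' arXiv:2601.18236, 2026.

\bibitem{NS} C. M. Newman and L. S. Schulman, ``One dimensional $1/|j-i|^s$ percolation models: the existence of a transition for $s\le2$,'' \emph{Comm. Math. Phys.}, vol. 104, 1986.

\bibitem{Torrisi} G. L. Torrisi, ``Gaussian approximation of nonlinear Hawkes processes,'' \emph{Ann. Appl. Probab.}, vol. 26, 2016.

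\bibitem{Tsirelson} B. S. Tsirelson, ``An example of a stochastic differential equation having no strong solution,'' \emph{Theory Probab. Appl.}, vol. 20, 1975.

\bibitem{WZ} Y. Wang and L. Zhu, ``Moderate deviations for nonlinear Hawkes processes,'' arXiv:2609.10203, 2026.

\bibitem{YW} T. Yamada and S. Watanabe, ``On the uniqueness of solutions of stochastic differential equations,'' \emph{J. Math. Kyoto Univ.}, vol. 11, 1971.

\end{thebibliography}

\end{document}
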